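# Interior Point Method on Randomly Rotated Semi-definite Linear Complementarity Problems: Exact Distribution of the Central Path and Sharp Iteration Count

Claude

*Autonomous unpublished manuscript*

## Abstract

After scaling, a monotone semi-definite linear complementarity problem with a strictly feasible point has the constraint $X-Y=\mathcal C(X+Y-2I)$, where $\mathcal C$ is a linear contraction. We study the problem obtained by composing a contraction that does not annihilate $I$ with a uniformly random orthogonal map. At every point of the central path other than $(I,I)$, and at its limit, the direction of $X-Y$ is then distributed exactly as that of a Gaussian orthogonal ensemble matrix. Started at $(\eta I,\eta I)$ with $\eta\ge1$, the infeasible predictor-corrector algorithm with the Nesterov-Todd direction takes $\mathcal O(n^{1/4}\ln(n\eta/\epsilon))$ iterations in expectation. Suppose also that the contraction has uniformly random singular vectors and that its mean square singular value has a positive limit. For fixed $\eta$ and $\ln(1/\epsilon)=o(n^{1/4})$, the iteration count divided by $n^{1/4}$ then converges in probability to an explicit constant, for both the shortest and the longest permitted steplength.

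## 1 Introduction

Primal-dual path following algorithms solve a monotone semi-definite linear complementarity problem (SDLCP) of order $n$ in $\mathcal O(\sqrt n\ln(1/\epsilon))$ iterations from a well-centered feasible point [10]. Sim [16] analyzed the infeasible predictor-corrector algorithm of Potra and Sheng [15] with the Nesterov-Todd (NT) direction [13]. That paper gives an $\mathcal O(n\ln(1/\epsilon))$ bound from a sufficiently large initial iterate, and studies local convergence under strict complementarity.

Sim also tested the algorithm on random SDLCPs that need not be semi-definite programs (SDPs). These are built from a randomly rotated positive semi-definite operator. Each coordinate of $X$ is exchanged with the same coordinate of $Y$ with probability $1/2$, and $(I,I)$ is made feasible. The reported average iteration count rises only from 21.07 to 31.63 as $n$ goes from 5 to 15. This suggests a question that does not appear to have been asked. What does the central path of a random monotone SDLCP look like, and how many iterations does the algorithm need to follow it?

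The exchanges in [16] leave $X+Y$ unchanged and apply random coordinate reflections to $X-Y$. We answer the question for the basis-free version of this construction, in which a uniformly random orthogonal map is applied to $X-Y$. Theorem 1 shows that, for every $n\ge2$, the matrix $X-Y$ on the central path has exactly the direction of a Gaussian orthogonal ensemble (GOE) matrix, except where it vanishes for a trivial reason. Strict complementarity therefore holds almost surely, and the rank of the limiting solution is distributed as the number of positive eigenvalues of a GOE matrix.

Theorem 2 bounds the expected number of iterations from $(\eta I,\eta I)$ by $\mathcal O(n^{1/4}\ln(n\eta/\epsilon))$, uniformly over the problem that is rotated. Theorem 3 assumes in addition that the underlying operator has uniformly random eigenvectors, as in [16], and a positive limiting mean square eigenvalue. For fixed $\eta$ and $\ln(1/\epsilon)=o(n^{1/4})$, it shows that every permitted steplength rule takes $\Theta(n^{1/4})$ iterations with probability tending to one. It also gives the leading constant for the two extreme rules, and this constant does not depend on $\epsilon$.

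For linear programs, Mizuno, Todd and Ye [12] anticipated the exponent $1/4$ by imposing a probabilistic hypothesis afresh at each iteration. The rigorous average-case analyses in [5, 7] do not give this exponent. Iteration counts are related to curvature integrals in [17] for linear programs and in [9] for SDPs. Our deterministic estimates follow that idea, and the new step is to evaluate the integral. For Gaussian SDPs, Amelunxen and Bürgisser [3] expressed the distribution of the optimal rank through curvature measures, and the recent preprint [14] studies the optimal rank using GOE spectral estimates. We know of no earlier exact distribution along the central path, or matching upper and lower iteration bounds, for random SDLCPs.

Our main tool is a Kac-Rice type computation for fixed points, of the kind used for Gaussian maps in [8]. Monotonicity fixes the sign of the Jacobian, which makes the computation exact. We combine it with a second moment identity for characteristic polynomials, whose unitary version appears in [6], and with the planting idea of [1].

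Our theorems concern the basis-free model. They do not cover the coordinate exchanges of [16] verbatim, nor SDPs with independent Gaussian constraints.

### 1.1 Facts, Notations and Terminology

Let $n\ge2$. We write $\mathbb S^n$ for the space of symmetric $n\times n$ matrices, with inner product $U\bullet V=\mathrm{Tr}(UV)$ and dimension $N=n(n+1)/2$. The Frobenius and operator norms are $\|\cdot\|_F$ and $\|\cdot\|_2$, and $\|U\|_{(j)}=(\mathrm{Tr}\,U^j)^{1/j}$ for even $j$. The entrywise product is $U\circ V$. A *contraction* is a linear map on $\mathbb S^n$ that does not increase $\|\cdot\|_F$. Uniform distributions on orthogonal groups are Haar measures. The letters $c,C$ denote positive constants that may change from line to line.

A GOE matrix $G\in\mathbb S^n$ has density proportional to $\exp(-n\|G\|_F^2/4)$. The semicircle law $\nu$ has density $\sqrt{4-x^2}/(2\pi)$ on $[-2,2]$. We write $\langle\cdot\rangle$ and $\langle\!\langle\cdot\rangle\!\rangle$ for integrals against $\nu$ and $\nu\otimes\nu$.

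**Fact 1** ([18, Chapter 5]) *Let $u$ be uniform on the unit sphere of $\mathbb R^d$, or centered Gaussian with covariance $I/d$. If $f$ is 1-Lipschitz, then $\mathbb P(|f(u)-\mathbb Ef(u)|>\xi)\le2e^{-cd\xi^2}$.*

**Fact 2** *Let $\Theta$ be uniform on the sphere $\|\Theta\|_F=\sqrt n$ in $\mathbb S^n$. Let $\mathrm{dist}(\Theta,\nu)$ be the Wasserstein-1 distance from its empirical eigenvalue distribution to $\nu$. Then $\mathbb E\|\Theta\|_2\to2$ and $\mathbb E\,\mathrm{dist}(\Theta,\nu)\to0$. The expected number of eigenvalues in $[-x,x]$ is at most $Cnx$.*

For $G$ in place of $\Theta$, see [4, Chapter 2] and [2, Theorem 1]. The statements pass to $\Theta$ because $G=r\Theta$, where $r$ is independent of $\Theta$, $r\to1$ in $L^2$, and $\mathbb P(r\le2)\ge1/2$.

## 2 A Primal-Dual Path Following Interior Point Algorithm on a Random SDLCP

An SDLCP asks for $X,Y\succeq0$ with $XY=0$ and $\mathcal A(X)+\mathcal B(Y)=q$. As in [16], we suppose that $(\mathcal A\ \mathcal B)$ maps onto $\mathbb R^N$, that there is a feasible pair $X,Y\succ0$, and that the kernel $\mathcal L$ of $(\mathcal A\ \mathcal B)$ is monotone:
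$$(U,V)\in\mathcal L\ \Rightarrow\ U\bullet V\ge0 .$$
For each $\mu>0$ there is then a unique feasible pair $X(\mu),Y(\mu)\succ0$ with $X(\mu)Y(\mu)=\mu I$, and it depends smoothly on $\mu$ [10]. These pairs form the central path.

A congruence $(X,Y)\mapsto(PXP^T,P^{-T}YP^{-1})$ makes $X(1)=Y(1)=I$. Monotonicity says that $\|U-V\|_F\le\|U+V\|_F$ on $\mathcal L$, and $\dim\mathcal L=N$. Following Minty [11], we can therefore write every such problem as
$$XY=0,\qquad X-Y=\mathcal C(X+Y-2I),\qquad X,Y\succeq0,\tag{1}$$
with $\mathcal C$ a contraction. Conversely, every contraction gives such a problem.

The instances of [16] have $\mathcal C=\mathcal J\mathcal O^T\mathcal D\mathcal O$. Here $\mathcal O$ is a random orthogonal map, $\mathcal D$ is a diagonal contraction, and $\mathcal J$ is diagonal with independent random signs. We replace $\mathcal J$ by a uniformly random orthogonal map. The first assumption below is in force throughout, and the second only where stated.

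**Assumption 1** *$\mathcal C=\mathcal Q\mathcal C_0$, where $\mathcal C_0$ is a contraction with $\mathcal C_0(I)\ne0$, and $\mathcal Q$ is uniform on the orthogonal group of $\mathbb S^n$ and independent of $\mathcal C_0$.*

**Assumption 2** *In addition, $\mathcal C_0=\mathcal O^T\mathcal D\mathcal O$, where $\mathcal O$ is uniform on the same group, $\mathcal D\neq0$ is a deterministic self-adjoint contraction, and $\mathrm{Tr}(\mathcal D^2)/N\to\kappa\in(0,1]$ as $n\to\infty$.*

If $\mathcal C_0(I)=0$, then $X=Y=0$ solves (1), so Assumption 1 excludes only a trivial case. When $\mathcal D$ is the identity, $X\bullet Y=\mathrm{Tr}(X+Y)-n$ on the feasible set, and (1) amounts to an SDP.

Put $Z=X(\mu)-Y(\mu)$ and $S=X(\mu)+Y(\mu)$. Then
$$S=(Z^2+4\mu I)^{1/2},\qquad Z=\mathcal C(S-2I),\qquad \mathrm{Tr}\,S\le n(1+\mu),\tag{2}$$
where the inequality is $(X(\mu)-I)\bullet(Y(\mu)-I)\ge0$.

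We now recall the algorithm of [16], with the NT equations in their usual equivalent form. For $X,Y\succ0$, the NT scaling matrix is the $W\succ0$ with $WYW=X$. Define
$$\mathcal N(\beta,\tau)=\{(X,Y):\ X,Y\succ0,\ \mathrm{Tr}((XY-\tau I)^2)\le\beta^2\tau^2\}.$$
The residual of the $k$th iterate is $r_k=X_k-Y_k-\mathcal C(X_k+Y_k-2I)$.

**Algorithm 1** *Fix $0<\epsilon\le1$, $\eta\ge1$ and $0<\beta_2^2/(2(1-\beta_2))\le\beta_1<\beta_2<1/2$. Let $X_0=Y_0=\eta I$ and $\tau_0=\eta^2$. For $k=0,1,\dots$:*

**(a1)** *Stop if $\max\{X_k\bullet Y_k,\|r_k\|_F\}\le\epsilon$.*

**(a2)** *(Predictor Step) Solve*
$$\Delta X+W_k\Delta YW_k=-X_k,\qquad \Delta X-\Delta Y-\mathcal C(\Delta X+\Delta Y)=-r_k .$$
*Let $\delta_k$ be the Frobenius norm of the symmetric part of $W_k^{-1/2}\Delta X\Delta YW_k^{1/2}/\tau_k$, and let*
$$\alpha_{k,1}=\frac{2}{1+\sqrt{1+4\delta_k/(\beta_2-\beta_1)}} .$$
*Let $\alpha_{k,2}$ be the largest number in $[0,1]$ such that $(X_k+\alpha\Delta X,Y_k+\alpha\Delta Y)\in\mathcal N(\beta_2,(1-\alpha)\tau_k)$ for $0\le\alpha<\alpha_{k,2}$. Choose $\hat\alpha_k\in[\alpha_{k,1},\alpha_{k,2}]$, and set*
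$$(\hat X,\hat Y)=(X_k,Y_k)+\hat\alpha_k(\Delta X,\Delta Y),\qquad \tau_{k+1}=(1-\hat\alpha_k)\tau_k .$$
*Stop if $\hat\alpha_k=1$.*

**(a3)** *(Corrector Step) Find $(\Delta X^c,\Delta Y^c)\in\mathcal L$ with $\Delta X^c+\hat W\Delta Y^c\hat W=\tau_{k+1}\hat Y^{-1}-\hat X$. Set $(X_{k+1},Y_{k+1})=(\hat X+\Delta X^c,\hat Y+\Delta Y^c)$.*

It is shown in [16, Sections 2 and 3] that $\alpha_{k,1}\le\alpha_{k,2}$, $(X_k,Y_k)\in\mathcal N(\beta_1,\tau_k)$ and $r_k=(\tau_k/\tau_0)r_0$. Hence $n\tau_k/2\le X_k\bullet Y_k\le3n\tau_k/2$. Since $r_0=-2(\eta-1)\mathcal C(I)$, we also have $\|r_k\|_F\le\tau_k\sqrt n/2$. The algorithm thus stops at the latest when $\tau_k\le\epsilon/(2n)$. We let $K$ be the number of predictor steps that it takes, under any measurable rule for $\hat\alpha_k$. From now on, constants may depend on $\beta_1$ and $\beta_2$.

The algorithm follows the infeasible central path, whose point $(X^\tau,Y^\tau)$ has product $\tau I$ and residual $(\tau/\tau_0)r_0$. For $0<\tau\le\tau_0$, define
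$$\gamma(\tau)=1+\frac{(\eta-1)\tau}{\eta^2},\qquad \mu(\tau)=\frac{\tau}{\gamma(\tau)^2},\qquad \lambda(\tau)=\frac2{\gamma(\tau)}-1.\tag{3}$$
Substitution shows that $(X^\tau,Y^\tau)=\gamma\,(X(\mu),Y(\mu))$. Also $d\ln\mu/d\ln\tau=\lambda\in(-1,1]$.

A dot denotes the derivative with respect to the logarithm of the path parameter. On the central path, define
$$T(\mu)=2X^{-1/2}\dot XX^{-1/2}-I .$$
Since $Y=\mu X^{-1}$,
$$\dot X=\tfrac12X^{1/2}(I+T)X^{1/2},\qquad \dot Y=\tfrac12Y^{1/2}(I-T)Y^{1/2}.\tag{4}$$
By (3), the same formulas hold on the infeasible central path with $\lambda T(\mu(\tau))$ in place of $T$. On that path we put
$$A=\tfrac12(I+\lambda T),\qquad B=\tfrac12(I-\lambda T),\qquad \delta(\tau)=\|AB\|_F=\tfrac14\|I-\lambda^2T^2\|_F.\tag{5}$$

**Proposition 1** *(a) $\|T(\mu)\|_F\le\sqrt n$.*

*(b) If $\|T(\mu(\cdot))\|_2\le R$ between $\tau$ and $\tau'$, then $\delta(\tau')\le e^{R|\ln(\tau'/\tau)|}\delta(\tau)$.*

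*(c) $\|T(\mu)\|_2$ is an $n$-Lipschitz function of $\ln\mu$.*

*Proof:* On the central path, $(\dot X,\dot Y)\in\mathcal L$. Hence $0\le\dot X\bullet\dot Y=\mu(n-\|T\|_F^2)/4$, which is (a).

On the infeasible central path, let primes denote derivatives in $\tau$, and put
$$A_2=\tau^2X^{-1/2}X''X^{-1/2},\qquad B_2=\tau^2Y^{-1/2}Y''Y^{-1/2}.$$
From $(XY)''=0$ we get $A_2+B_2=-2AB$. The residual is linear in $\tau$, so $(X'',Y'')\in\mathcal L$ and $A_2\bullet B_2\ge0$. Therefore $\|A_2-B_2\|_F\le2\delta$.

The matrix $2X^{-1}\dot X-I$ equals $X^{-1/2}(\lambda T)X^{1/2}$. Its derivative in $\ln\tau$ is
$$2X^{-1/2}(A+A_2-A^2)X^{1/2}=X^{-1/2}(A_2-B_2)X^{1/2}.$$
So, for every polynomial $f$,
$$\Big|\frac{d}{d\ln\tau}\mathrm{Tr}f(\lambda T)\Big|=|f'(\lambda T)\bullet(A_2-B_2)|\le2\delta\,\|f'(\lambda T)\|_F .$$
Taking $f(x)=(1-x^2)^2/16$ gives $|d\delta^2/d\ln\tau|\le2R\delta^2$, and (b) follows.

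The same computation applies to the central path, with $\lambda=1$. There $2\delta\le n$ by (a). Taking $f(x)=x^j$ with $j$ even shows that $\|T\|_{(j)}$ is $n$-Lipschitz in $\ln\mu$. Letting $j\to\infty$ gives (c). $\square$

To compare iterates with the path, we use the *central frame at $\tau$*. This is the change of variables
$$X\mapsto(X^\tau)^{-1/2}X(X^\tau)^{-1/2},\qquad Y\mapsto(Y^\tau)^{-1/2}Y(Y^\tau)^{-1/2}.$$
It is a congruence followed by division of $Y$ by $\tau$. It therefore preserves monotonicity, the NT steps, the neighborhoods and $\delta_k$, with $\tau$ replaced by 1. It takes the path point to $(I,I)$ and the tangent to $(A,B)$. We keep the same symbols for transformed objects.

**Proposition 2** *Let $(X,Y)\in\mathcal N(\beta_2,\tau)$ have residual $(\tau/\tau_0)r_0$. In the central frame at $\tau$, write $(X,Y)=(I+U,I+V)$.*

*(a) The eigenvalues of $X$, $Y$ and $W$ lie in $[1/3,3]$, and $\|U\|_F+\|V\|_F\le C$.*

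*(b) $\|W-I\|\le C(\|U\|+\|V\|)$ in both the Frobenius and the operator norm.*

*(c) $\|U'\|_F+\|V'\|_F\le C\|U'+WV'W\|_F$ for all $(U',V')\in\mathcal L$.*

*Proof:* Let $\Lambda=W^{-1/2}XW^{-1/2}=W^{1/2}YW^{1/2}$. Then $\|\Lambda^2-I\|_F\le1/2$, so $\Lambda\succeq0.7I$ and $\|\Lambda-I\|_F\le0.3$. The inequality $U\bullet V\ge0$ reads
$$\Lambda\bullet(W+W^{-1}-2I)\le\|\Lambda-I\|_F^2 .$$
Hence $\mathrm{Tr}(W+W^{-1}-2I)<0.13$. The eigenvalues of $W$ thus lie in $[2/3,3/2]$, and $\|W-I\|_F\le1/2$. This gives (a).

Part (b) follows from $W^2-I=U-WVW$ and $\|W-I\|\le\|W^2-I\|$.

For (c), the matrices $W^{-1/2}U'W^{-1/2}$ and $W^{1/2}V'W^{1/2}$ have a nonnegative inner product. Each therefore has Frobenius norm at most that of their sum. $\square$

In the central frame at $\tau_k$, write $(X_k,Y_k)=(I+U_k,I+V_k)$, and put $d_k=\|U_k\|_F+\|V_k\|_F$. Then $d_0=0$ and $d_k\le C$.

**Proposition 3** *Suppose $\|T(\mu(\tau_k))\|_2\le R$, where $R\ge1$. In the central frame at $\tau_k$, the predictor direction satisfies*
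$$\|\Delta X+A\|_F+\|\Delta Y+B\|_F\le CRd_k .$$
*Moreover, $|\delta_k-\delta(\tau_k)|\le CR^2$.*

*Proof:* The pair $(\Delta X+A,\Delta Y+B)$ lies in $\mathcal L$. Since $A+B=I$,
$$(\Delta X+A)+W_k(\Delta Y+B)W_k=-U_k+(W_kBW_k-B).$$
The right side has Frobenius norm at most $CRd_k$, so Proposition 2(c) gives the first claim. It follows that $\|\Delta X\Delta Y-AB\|_F\le CR^2$. By Proposition 2(a),(b), also $\|W_k^{-1/2}ABW_k^{1/2}-AB\|_F\le CR^2$. As $AB$ is symmetric, the second claim follows. $\square$

## 3 Exact Distribution of the Central Path

By (2), $Z$ is a fixed point of a nonlinear map followed by the random rotation $\mathcal Q$. The following lemma describes such fixed points.

**Lemma 1** *Let $d\ge2$, and let $F:\mathbb R^d\to\mathbb R^d$ be smooth. Suppose that $F(0)\ne0$, that $\|F'(z)\|_2<1$ for all $z$, and that $\|F(z)\|<\|z\|$ for all large $z$.*

*(a) For each unit vector $\theta$ there is a unique $\rho=\rho(\theta)>0$ with $\|F(\rho\theta)\|=\rho$. Put $u(\theta)=F(\rho\theta)/\rho$. For each orthogonal $Q$ there is a unique unit vector $\theta=\theta(Q)$ with $Qu(\theta)=\theta$, and $\rho(\theta)\theta$ is the unique solution of $z=QF(z)$.*

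*(b) Under the uniform distribution $\mathbb P$ of $Q$, the vector $\theta(Q)$ is uniform on the unit sphere.*

*(c) Let $\mathbb P'$ be the distribution of $Q$ obtained by first drawing $\theta$ uniformly, and then drawing $Q$ uniformly subject to $Qu(\theta)=\theta$. Then $\mathbb P$ has a density $J$ with respect to $\mathbb P'$, and $\mathbb E'J^2\le d$. In particular, $\mathbb P(E)^2\le d\,\mathbb P'(E)$ for every event $E$.*

No symmetry of $F$ is assumed. We prove the lemma in Subsection 3.1, and first draw its consequences.

**Theorem 1** *Let Assumption 1 hold.*

*(a) For every $\mu>0$ with $\mu\ne1$, the matrix $Z=X(\mu)-Y(\mu)$ is nonzero. Its direction $Z/\|Z\|_F$ is independent of $\mathcal C_0$ and is distributed as $G/\|G\|_F$, where $G$ is a GOE matrix.*

*(b) As $\mu\to0$, the central path converges to a solution $(X^*,Y^*)$ of (1), and the conclusions of (a) hold for $X^*-Y^*$. Almost surely $X^*+Y^*\succ0$, and the rank of $X^*$ is distributed as the number of positive eigenvalues of $G$.*

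*Proof:* Condition on $\mathcal C_0$, and let
$$F(Z)=\mathcal C_0\big((Z^2+4\mu I)^{1/2}-2I\big).$$
Then $F(0)=2(\sqrt\mu-1)\mathcal C_0(I)\ne0$.

Let $z_i$ be the eigenvalues of $Z$ and $s_i=(z_i^2+4\mu)^{1/2}$. Differentiating $S^2=Z^2+4\mu I$ in an eigenbasis of $Z$ gives
$$F'(Z)H=\mathcal C_0(t\circ H),\qquad t_{ij}=\frac{z_i+z_j}{s_i+s_j}\in(-1,1).\tag{6}$$
So $\|F'(Z)\|_2<1$. Finally,
$$\|F(Z)\|_F^2\le\|S-2I\|_F^2=\|Z\|_F^2+4\big(n(1+\mu)-\mathrm{Tr}\,S\big),$$
which is less than $\|Z\|_F^2$ for large $Z$. Lemma 1(b) now gives (a), because $G/\|G\|_F$ is uniform on the unit sphere of $\mathbb S^n$.

The central path is semi-algebraic, and it is bounded as $\mu\to0$ by (2). It therefore converges, and the limit solves (1). If $X^*=Y^*$, then both vanish, contradicting $\mathcal C(I)\ne0$. So the directions in (a) converge, and their distribution given $\mathcal C_0$ passes to the limit. In particular, $X^*-Y^*$ is almost surely nonsingular. Since $X^*$ and $Y^*$ are its positive and negative parts, (b) follows. $\square$

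To count iterations we also need the tangent. For fixed $\mu\ne1$, write
$$Z=\sigma\Theta,\qquad \dot Z=aZ+b\,\Omega,\qquad \|\Theta\|_F=\|\Omega\|_F=\sqrt n,\qquad \Theta\bullet\Omega=0,\tag{7}$$
with $\sigma>0$ and $b\ge0$. If $b=0$, we draw $\Omega$ uniformly subject to (7). Let $\mathbb P'$ be the distribution in which $\mathcal C_0$ keeps its law and $\mathcal Q$ is then drawn as in Lemma 1(c).

**Proposition 4** *We have $\mathbb P(E)^2\le N\,\mathbb P'(E)$ for every event $E$. The number $\sigma$ is a function of $(\mathcal C_0,\Theta)$. Under $\mathbb P'$, the matrix $\Theta$ is uniform and independent of $\mathcal C_0$. Given $(\mathcal C_0,\Theta)$, the matrix $\Omega$ is uniform under $\mathbb P'$ on the sphere of radius $\sqrt n$ in $\Theta^\perp$.*

*Proof:* Only the last statement is not immediate from Lemma 1. Fix $\mathcal C_0$ and $\theta=\Theta/\sqrt n$, and put $u=u(\theta)$ and $L=F'(Z)$. Under $\mathbb P'$, the map $\mathcal Q$ restricts to a uniformly random isometry $u^\perp\to\theta^\perp$.

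Differentiating (2) gives $\dot Z=\mathcal Q(L\dot Z+h)$, where $h=\mathcal C_0(2\mu S^{-1})$. Write $\dot Z=x\theta+v$ with $v\perp\theta$. The component along $\theta$ reads
$$x=u\bullet\big(L(x\theta+v)+h\big).$$
Since $|u\bullet L\theta|<1$, this makes $x$ an affine function $x(v)$. The other component reads $v=\mathcal QF_1(v)$, where $F_1(v)$ is the projection of $L(x(v)\theta+v)+h$ onto $u^\perp$.

Let $x_0(v)$ be the linear part of $x(v)$. For $v\ne0$, the linear part of $F_1$ maps $v$ to a matrix of squared norm
$$\|L(x_0\theta+v)\|_F^2-x_0^2<\|v\|_F^2 .$$
If $F_1(0)=0$, then $v=0$ and $\Omega$ is uniform by convention. Otherwise, identify $u^\perp$ with $\theta^\perp$ by a fixed isometry and apply Lemma 1(b) to $F_1$, in dimension $N-1$. $\square$

### 3.1 Proof of Lemma 1

The function $\rho\mapsto\rho-\|F(\rho\theta)\|$ is strictly increasing, negative at 0 and eventually positive. It has a unique zero, and its derivative there is positive. So $\rho(\theta)$ and $u(\theta)$ are smooth.

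Vary $\theta$ in the identities $z=\rho\theta$ and $F(z)=\rho u$. For $d\theta\ne0$,
$$(d\rho)^2+\rho^2\|du\|^2=\|F'(z)\,dz\|^2<\|dz\|^2=(d\rho)^2+\rho^2\|d\theta\|^2 .$$
Thus $\|u'(\theta)\|_2<1$. By compactness, $\theta\mapsto Qu(\theta)$ is a strict contraction of the sphere in its geodesic metric, and it has a unique fixed point. A solution of $z=QF(z)$ is nonzero and satisfies $\|z\|=\|F(z)\|$. This proves (a).

Next we compute the density. Define
$$J(Q)=\det\big(I-Qu'(\theta)\big)\Big|_{\theta^\perp},\qquad\theta=\theta(Q).$$
This is positive because $\|u'(\theta)\|_2<1$. Along the curve $e^{s\Xi}Q$, with $\Xi$ skew-symmetric, the derivative of $\theta(\cdot)$ at $s=0$ is
$$(I-Qu'(\theta))^{-1}\Xi\theta .$$
The map $\Xi\mapsto\Xi\theta$ is onto $\theta^\perp$, and its singular values do not depend on $\theta$. Hence $Q\mapsto\theta(Q)$ is a submersion whose normal Jacobian is a constant multiple of $1/J$. Its fibers $\{Q:Qu(\theta)=\theta\}$ are translates of $O(d-1)$ and have equal volume. By the coarea formula, $d\mathbb P/d\mathbb P'$ is a constant multiple of $J$.

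Now fix $\theta$, and let $\varsigma_1,\dots,\varsigma_{d-1}\in[0,1)$ be the singular values of $u'(\theta):\theta^\perp\to u^\perp$. In singular bases, the restriction of $Q$ is a matrix $H$ that is uniform on $O(d-1)$ under $\mathbb P'$. Expanding in principal minors,
$$J=\sum_{P\subseteq\{1,\dots,d-1\}}(-1)^{|P|}\det(H_{PP})\prod_{i\in P}\varsigma_i ,$$
where the empty minor is 1.

Changing the sign of one column of $H$ preserves its distribution. It follows that distinct principal minors are orthogonal in $L^2$. The minors of size $|P|$ with row set $P$ have squares that sum to 1, by the Cauchy-Binet formula, and these squares are identically distributed. So $\mathbb E'\det(H_{PP})^2=\binom{d-1}{|P|}^{-1}$. Therefore
$$\mathbb E'[J\mid\theta]=1,\qquad \mathbb E'[J^2\mid\theta]=\sum_P\binom{d-1}{|P|}^{-1}\prod_{i\in P}\varsigma_i^2\le d .$$

The first identity shows that $d\mathbb P/d\mathbb P'=J$, and that $\theta$ has the same distribution under $\mathbb P$ as under $\mathbb P'$. This is (b). The second, with the Cauchy-Schwarz inequality, gives (c). $\square$

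## 4 Iteration Count of the Interior Point Algorithm

We first define the constant that governs the iteration count. Fix $\kappa\in(0,1]$ and $\mu>0$ with $\mu\ne1$. Let $\bar\sigma>0$ be the zero of
$$\psi(\sigma)=\sigma-\sqrt\kappa\,\Big\langle\big(\sqrt{\sigma^2x^2+4\mu}-2\big)^2\Big\rangle^{1/2}.\tag{8}$$
The zero exists and is unique. Indeed, $\psi(0)<0$, and expanding the square shows that $\psi$ is eventually positive. Also, $\psi$ is strictly increasing, since $|\partial_\sigma\sqrt{\sigma^2x^2+4\mu}|<|x|$ for $x\ne0$ and $\langle x^2\rangle=1$.

Put
$$z(x)=\bar\sigma x,\qquad s(x)=\sqrt{z(x)^2+4\mu},\qquad t(x,y)=\frac{z(x)+z(y)}{s(x)+s(y)},$$
and
$$\bar a=\frac{\mu\langle1-2/s\rangle}{\langle(s-2)(2\mu/s-1)\rangle},\qquad \bar b^2=\frac{\kappa\langle(\bar az^2+2\mu)^2/s^2\rangle-\bar a^2\bar\sigma^2}{1-\kappa\langle\!\langle t^2\rangle\!\rangle}.\tag{9}$$
We will see that the denominators are positive, and that $\bar\sigma,\bar a,\bar b$ are the limits of $\sigma,a,b$ in (7). Next put
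$$p(x)=(2\bar a-1)\frac{z(x)}{s(x)},\qquad w(x,y)=\frac{\bar b^2}{\mu}\big(1-t(x,y)^2\big),\qquad v(x)=\int w(x,y)\,d\nu(y),$$
and
$$m_2(\mu)=\langle p^2+v\rangle,\qquad m_4(\mu)=\langle p^4+4p^2v+2v^2\rangle+2\langle\!\langle p(x)w(x,y)p(y)\rangle\!\rangle.\tag{10}$$
Finally, with $\mu=\mu(\tau)$ and $\lambda=\lambda(\tau)$ as in (3), define
$$\varphi(\tau)=\frac{1-2\lambda^2m_2(\mu)+\lambda^4m_4(\mu)}{16},\qquad \Gamma(\kappa,\eta)=\int_0^{\eta^2}\varphi(\tau)^{1/4}\,\frac{d\tau}{\tau}.\tag{11}$$
At most two values of $\tau$ have $\mu(\tau)=1$, and we ignore them.

The next lemma contains the probabilistic estimates that we need. Under Assumption 2, constants may also depend on the sequence $\mathrm{Tr}(\mathcal D^2)/N$.

**Lemma 2** *(a) Under Assumption 1, for all $0<\mu_1\le\mu_2$,*
$$\mathbb P\Big(\max_{\mu_1\le\mu\le\mu_2}\|T(\mu)\|_2>200\Big)\le C\big(1+\ln(\mu_2/\mu_1)\big)e^{-cn},$$
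*where $c$ and $C$ are absolute constants.*

*(b) Under Assumption 2, for fixed $\mu\ne1$ and $j=2,4$, we have $n^{-1}\mathrm{Tr}\,T(\mu)^j\to m_j(\mu)$ in probability.*

*(c) Under Assumption 2, $\mathbb E\|I-T(\mu)^2\|_F^2\le C(1+n\sqrt\mu)$ for all $0<\mu\le1/4$.*

The proof is given in Subsection 4.1. The lemma yields the following bounds in expectation.

**Theorem 2** *Let $\eta\ge1$ and $0<\epsilon\le1$. Under Assumption 1, for every steplength rule in Algorithm 1,*
$$\mathbb EK\le Cn^{1/4}\ln(2n\eta^2/\epsilon),$$
*where $C$ depends only on $\beta_1$ and $\beta_2$. Under Assumption 2,*
$$\mathbb EK\le C\big(n^{1/4}\ln(2\eta)+\ln(1/\epsilon)\big).$$

*Proof:* For $\tau\le\tau_0$, let $K(\tau)$ be the number of $k$ with $\tau/e<\tau_k\le\tau$. Each iteration reduces $\ln\tau_k$ by at least $\alpha_{k,1}\ge c/(1+\sqrt{\delta_k})$.

On $[\tau/e,\tau]$, the function $\ln\mu(\cdot)$ varies by at most 1. By Lemma 2(a), we have $\|T\|_2\le200$ there, except with probability $Ce^{-cn}$. When this bound holds, Propositions 1(b) and 3 give $\delta_k\le C(1+\delta(\tau))$ for the indices being counted. In all cases, Proposition 3 with $R=\sqrt n$ gives $\delta_k\le Cn$. Hence
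$$\mathbb EK(\tau)\le C\big(1+\mathbb E\sqrt{\delta(\tau)}\big).$$

If $\|T\|_2\le200$, then $\delta(\tau)\le C\sqrt n$, and $\delta(\tau)\le n$ always. So $\mathbb EK(\tau)\le Cn^{1/4}$. Covering $(\epsilon/(2n),\eta^2]$ by intervals $(\tau/e,\tau]$ proves the first bound.

Now let Assumption 2 hold. By (3), $\mu(\tau)\le\tau$ and $1-\lambda^2\le4(\gamma-1)\le\tau$. Thus $4\delta(\tau)\le\|I-T^2\|_F+\tau\sqrt n$, and Lemma 2(c) gives
$$\mathbb E\,\delta(\tau)^2\le C(1+n\sqrt\tau)\qquad(\tau\le1/4).\tag{12}$$
So $\mathbb EK(\tau)\le C(1+n^{1/4}\tau^{1/8})$ for $\tau\le1/4$. Summing a geometric series, we find that for every $\tau_*\le1/4$,
$$\mathbb E\,\#\{k<K:\tau_k\le\tau_*\}\le C\big(\ln(2n/\epsilon)+n^{1/4}\tau_*^{1/8}\big).\tag{13}$$
Take $\tau_*=1/4$, and use $\mathbb EK(\tau)\le Cn^{1/4}$ for the remaining range. This proves the second bound. $\square$

For the exact asymptotics we need the length of each step, including the longest permitted one. The following deterministic result supplies it.

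**Proposition 5** *Fix $\eta$, $\tau_*\in(0,\tau_0)$, $R\ge1$ and $c_0>0$. Suppose that $\|T(\mu(\tau))\|_2\le R$ and $\delta(\tau)\ge c_0\sqrt n$ on $[\tau_*/2,\tau_0]$. For large $n$, uniformly over steplength rules and over $k$ with $\tau_k>\tau_*$, we have $\hat\alpha_k=\mathcal O(n^{-1/4})$ and*
$$\sqrt{\beta_2-\beta_1}-\mathcal O(n^{-1/4})\le\int_{\tau_{k+1}}^{\tau_k}\sqrt{\delta(\tau)}\,\frac{d\tau}\tau\le\sqrt{\beta_2}+\mathcal O(n^{-1/4}).$$
*The integral is $\sqrt{\beta_2-\beta_1}+\mathcal O(n^{-1/4})$ if $\hat\alpha_k=\alpha_{k,1}$, and $\sqrt{\beta_2}+\mathcal O(n^{-1/4})$ if $\hat\alpha_k=\alpha_{k,2}$.*

*Proof:* Constants in this proof may depend on $R$ and $c_0$. In the central frame at $\tau_k$, let
$$E(\alpha)=(X_k+\alpha\Delta X)(Y_k+\alpha\Delta Y)-(1-\alpha)I .$$
We have $(I-\alpha A)(I-\alpha B)-(1-\alpha)I=\alpha^2AB$. Proposition 3 therefore gives $\|E(\alpha)-\alpha^2AB\|_F\le Cd_k$.

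The number $\mathrm{Tr}(E^2)$ is the squared Frobenius norm of the symmetric part of $E$ minus that of its skew-symmetric part. It is nonnegative for $\alpha\le\alpha_{k,2}$. Hence
$$\Big|\sqrt{\mathrm{Tr}(E(\alpha)^2)}-\alpha^2\delta(\tau_k)\Big|\le Cd_k\qquad(0\le\alpha\le\alpha_{k,2}).$$
The square root is at most $\beta_2$, and $d_k\le C$. So $\alpha_{k,2}\le Cn^{-1/4}<1$. By maximality, the square root equals $\beta_2(1-\alpha)$ at $\alpha=\alpha_{k,2}$. On the other hand, $\alpha_{k,1}^2\delta_k=(\beta_2-\beta_1)(1-\alpha_{k,1})$. Together with Proposition 3, this gives
$$\alpha_{k,1}^2\delta(\tau_k)=\beta_2-\beta_1+\mathcal O(n^{-1/4}),\qquad \alpha_{k,2}^2\delta(\tau_k)=\beta_2+\mathcal O(d_k+n^{-1/4}).\tag{14}$$

We next show that $d_k$ is small. Put $\alpha=\hat\alpha_k$, and write $(\hat X,\hat Y)=(I+\hat U,I+\hat V)$ in the central frame at $\tau_{k+1}$. By (4), $\pm\dot X\preceq RX$ and $\pm\dot Y\preceq RY$ along the path. So the two frames differ by $\mathcal O(\alpha)$ in operator norm, up to an orthogonal conjugation that we may ignore. The predictor direction is bounded in operator norm by Proposition 3. Thus
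$$\|\hat U-U_k\|_2+\|\hat V-V_k\|_2\le C\alpha .$$
Let $H$ be either $\hat V$ or $\hat W-I$. By Proposition 2, $\|H\|_2\le C(d_k+\alpha)$ and $\|H\|_F\le C$. Therefore
$$\|H\hat V\|_F\le\|H\|_2\|V_k\|_F+\|H\|_F\|\hat V-V_k\|_2\le C(d_k^2+\alpha).$$
The corrector equation can be rewritten as
$$U_{k+1}+\hat WV_{k+1}\hat W=(\hat W-I)\hat V\hat W+\hat V(\hat W-I)+\hat V^2\hat Y^{-1}.$$
Since $(U_{k+1},V_{k+1})\in\mathcal L$, Proposition 2(c) yields $d_{k+1}\le C(d_k^2+n^{-1/4})$. As $d_0=0$, induction gives $d_k=\mathcal O(n^{-1/4})$ for large $n$.

Finally, Proposition 1(b) shows that the integral in the statement equals $(1+\mathcal O(n^{-1/4}))\,\hat\alpha_k\sqrt{\delta(\tau_k)}$. The result follows from (14). $\square$

**Theorem 3** *Let Assumption 2 hold, and fix $\eta\ge1$, $\beta_1$ and $\beta_2$. Let $\epsilon=\epsilon_n\in(0,1]$ satisfy $\ln(1/\epsilon)=o(n^{1/4})$. Then $\Gamma=\Gamma(\kappa,\eta)$ is positive and finite. In probability, as $n\to\infty$,*
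$$\frac K{n^{1/4}}\to\frac{\Gamma}{\sqrt{\beta_2-\beta_1}}\quad\text{if }\hat\alpha_k=\alpha_{k,1}\text{ for all }k,\qquad \frac K{n^{1/4}}\to\frac{\Gamma}{\sqrt{\beta_2}}\quad\text{if }\hat\alpha_k=\alpha_{k,2}\text{ for all }k .$$
*For any steplength rule, the distance from $K/n^{1/4}$ to the interval between these two limits tends to zero in probability.*

*Proof:* By (5) and Lemma 2(b), $\delta(\tau)^2/n\to\varphi(\tau)$ in probability whenever $\mu(\tau)\ne1$. Fatou's lemma and (12) give $\varphi(\tau)\le C\sqrt\tau$ for $\tau\le1/4$. Also, $\varphi$ is bounded, by Lemma 2(a). So $\Gamma<\infty$.

For positivity, write $16\varphi=(1-\lambda^2m_2)^2+\lambda^4(m_4-m_2^2)$. From (10),
$$m_4-m_2^2=\mathrm{Var}_\nu(p^2+v)+\langle v^2\rangle+\langle\!\langle w(x,y)(p(x)+p(y))^2\rangle\!\rangle .$$
Thus $\varphi=0$ would force $v=0$ and $\lambda^2p^2=1$ on $[-2,2]$. This is impossible because $p(0)=0$. Hence $\varphi>0$ and $\Gamma>0$.

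Fix $\tau_*\in(0,1/4]$. With probability tending to one, $\|T(\mu(\cdot))\|_2\le200$ on $[\tau_*/2,\tau_0]$ and $\delta(\tau_*)^2\ge n\varphi(\tau_*)/2$. By Proposition 1(b), the hypotheses of Proposition 5 then hold. For large $n$, the algorithm does not stop while $\tau_k>\tau_*$, because $X_k\bullet Y_k\ge n\tau_*/2>\epsilon$ and $\hat\alpha_k<1$.

Let $K_*$ be the number of $k$ with $\tau_k>\tau_*$. Summing over these $k$ in Proposition 5 gives
$$K_*=\frac{1+o(1)}{\sqrt\beta}\int_{\tau_*}^{\tau_0}\sqrt{\delta(\tau)}\,\frac{d\tau}\tau .$$
Here $\beta=\beta_2-\beta_1$ for the shortest rule and $\beta=\beta_2$ for the longest. For any other rule, the formula holds with some $\beta$ between these values.

On the event considered, $\delta(\tau)^2/n$ is uniformly bounded on $[\tau_*,\tau_0]$. Fubini's theorem and dominated convergence therefore give
$$n^{-1/4}\int_{\tau_*}^{\tau_0}\sqrt{\delta(\tau)}\,\frac{d\tau}\tau\ \to\ \int_{\tau_*}^{\tau_0}\varphi(\tau)^{1/4}\,\frac{d\tau}\tau$$
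in probability. By (13), $\limsup_n n^{-1/4}\,\mathbb E\,\#\{k<K:\tau_k\le\tau_*\}\le C\tau_*^{1/8}$. Letting $\tau_*\to0$ completes the proof. $\square$

### 4.1 Proof of Lemma 2

Fix $\mu\ne1$, and use the notation (7). We work in an eigenbasis of $\Theta$, whose eigenvalues are $\theta_i$.

**A formula for $T$.** The eigenvalues of $X(\mu)$ and $Y(\mu)$ are $\sqrt\mu\,e^{h_i}$ and $\sqrt\mu\,e^{-h_i}$, where $2\sqrt\mu\sinh h_i=\sigma\theta_i$. The entries in (6) are $t_{ij}=\tanh((h_i+h_j)/2)$. Put
$$\zeta_{ij}=\mathrm{sech}\big((h_i+h_j)/2\big),\qquad\text{so that}\qquad t_{ij}^2+\zeta_{ij}^2=1 .$$
Subtracting the two equations in (4) and solving entrywise gives
$$T=\frac{\zeta\circ\dot Z}{\sqrt\mu}-ZS^{-1}=(2a-1)ZS^{-1}+\frac b{\sqrt\mu}\,\zeta\circ\Omega.\tag{15}$$
The identity $\mathrm{sech}(h/2)=\int e^{\mathrm i\omega h}\,\mathrm{sech}(\pi\omega)\,d\omega$ expresses $\zeta\circ\Omega$ as an average of matrices $D\Omega D$, with $D$ diagonal and unitary. Hence
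$$\|\zeta\circ\Omega\|_2\le\|\Omega\|_2.\tag{16}$$

**Concentration.** Call an event *overwhelming* if it fails with probability at most $Ce^{-cn}$. By Proposition 4, an event that is overwhelming under $\mathbb P'$ is overwhelming under $\mathbb P$. We therefore establish such events under $\mathbb P'$. Write $x\approx y$ if the event $|x-y|\le\xi$ is overwhelming for each fixed $\xi>0$. The following three statements hold with constants independent of $\mu$.

(i) The event $\|\Theta\|_2,\|\Omega\|_2\le3$ is overwhelming, and $\mathrm{dist}(\Theta,\nu)\approx0$.

This follows from Facts 1 and 2. Each of $\Theta$ and $\Omega$ is uniform on its sphere. As functions of $\Theta/\sqrt n$, the norm $\|\Theta\|_2$ is $\sqrt n$-Lipschitz and $\mathrm{dist}(\Theta,\nu)$ is 1-Lipschitz.

(ii) Let $H\in\mathbb S^n$ and a contraction $\mathcal H$ depend only on $(\mathcal C_0,\Theta)$, with $\|H\|_F\le C\sqrt n$. Then
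$$H\bullet\Omega/n\approx0,\qquad \Omega\bullet\mathcal H\Omega/n\approx\mathrm{Tr}(\mathcal H)/N .$$
This is Fact 1 on the sphere of $\Theta^\perp$. The conditional means are 0 and $\mathrm{Tr}(\mathcal H)/N+\mathcal O(1/N)$.

(iii) Let Assumption 2 hold, and put $\mathcal G=\mathcal C_0^T\mathcal C_0$. Let $E_{ij}$, $i\le j$, be the standard orthonormal basis of $\mathbb S^n$ in the eigenbasis of $\Theta$. Then
$$\max_{i\le j}|E_{ij}\bullet\mathcal GE_{ij}-\kappa|\approx0,\qquad \max_{H,H'}|H\bullet\mathcal GH'-\kappa\,H\bullet H'|\approx0,$$
where $H$ and $H'$ range over diagonal matrices of Frobenius norm 1.

Indeed, $\Theta$ is independent of $\mathcal O$. For a fixed unit $H$, the number $H\bullet\mathcal GH=\|\mathcal D\mathcal OH\|_F^2$ is a 2-Lipschitz function of a uniform unit vector, with mean $\mathrm{Tr}(\mathcal D^2)/N$. Apply Fact 1 and take a union bound over the $E_{ij}$ and over a $1/4$-net, of size at most $9^n$, of the diagonal unit sphere.

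**Proof of (a).** Let $P_\pm=\{i:\pm\theta_i\in[1/2,1]\}$. Since $\nu([1/2,1])>0.13$, statement (i) shows that $|P_\pm|\ge n/10$ is overwhelming.

For $i\in P_+$ and $j\in P_-$ we have $|h_i+h_j|\le\ln2$, because $\mathrm{arsinh}(2x)-\mathrm{arsinh}(x)\le\ln2$ for $x\ge0$. So $\zeta_{ij}^2\ge8/9$ for these pairs. By (ii), the following is overwhelming:
$$\sum_{i\ne j}\zeta_{ij}^2\Omega_{ij}^2\ge\frac n{100},\qquad\text{and hence}\qquad\|t\circ\Omega\|_F\le0.995\sqrt n.\tag{17}$$
Compare the off-diagonal part of (15) with $\|T\|_F\le\sqrt n$. This gives
$$b\le10\sqrt\mu,\tag{18}$$
and then (15) gives $\|(2a-1)ZS^{-1}\|_F\le11\sqrt n$.

The eigenvalues of $ZS^{-1}$ are $f(\theta_i)$, where $f(x)=x/\sqrt{x^2+4\mu/\sigma^2}$. This function is odd, increasing, and concave for $x\ge0$. Therefore
$$\|ZS^{-1}\|_2\le f(3)\le6f(1/2)\le6\sqrt{5/n}\,\|ZS^{-1}\|_F .$$
By (15), (16) and (18), the bound $\|T\|_2\le66\sqrt5+30<180$ is overwhelming, uniformly in $\mu\ne1$.

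Apply this on a grid of spacing $1/n$ in $\ln\mu$ that avoids $\mu=1$. A union bound and Proposition 1(c) prove (a).

**Equations for $\sigma$, $a$ and $b$.** From here on, Assumption 2 holds. Put $M=S-2I$ and $\Psi=2\mu S^{-1}$, which are diagonal. We have $Z=\mathcal CM$ and $\dot Z=\mathcal C\dot S$, where
$$\dot S=t\circ\dot Z+\Psi=aZ^2S^{-1}+b\,t\circ\Omega+\Psi,\qquad Z^2S^{-1}=M+2I-2\Psi.\tag{19}$$
The inner products $Z\bullet Z$, $Z\bullet\dot Z$ and $\dot Z\bullet\dot Z$ then give, respectively,
$$n\sigma^2=M\bullet\mathcal GM,\tag{20}$$
$$2a\,M\bullet\mathcal G(\Psi-I)=b\,M\bullet\mathcal G(t\circ\Omega)+M\bullet\mathcal G\Psi,\tag{21}$$
$$n(a^2\sigma^2+b^2)=\dot S\bullet\mathcal G\dot S.\tag{22}$$

We need two consequences of $\mathrm{Tr}\,S\le n(1+\mu)$. When $\|\Theta\|_2\le3$, we have $\mathrm{Tr}\,S\ge\sigma\sum|\theta_i|\ge\sigma n/3$, and so
$$\sigma\le3(1+\mu).\tag{23}$$
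Also, since $S\succeq2\sqrt\mu\,I$,
$$M\bullet(\Psi-I)=2n(1+\mu)-\mathrm{Tr}\,S-4\mu\,\mathrm{Tr}\,S^{-1}\ge n(1-\sqrt\mu)^2.\tag{24}$$

**Proof of (b).** Here $\mu$ is fixed, and $\sigma$ and $b$ are bounded by (23) and (18). By (i), averages of smooth functions over the $\theta_i$, or over pairs of them, may be replaced by integrals against $\nu$ or $\nu\otimes\nu$.

From (20) and (iii) we get $\psi(\sigma)\approx0$, with $\psi$ as in (8). Hence $\sigma\approx\bar\sigma$.

In (21), statement (ii) gives $M\bullet\mathcal G(t\circ\Omega)/n=(t\circ\mathcal GM)\bullet\Omega/n\approx0$. Statement (iii) applies to the other two terms. By (24), the denominator of $\bar a$ in (9) is at least $(1-\sqrt\mu)^2>0$. Hence $a\approx\bar a$.

Now expand (22) using (19). The terms linear in $\Omega$ are negligible, by (ii). For the quadratic term, (ii) and (iii) give
$$\frac{(t\circ\Omega)\bullet\mathcal G(t\circ\Omega)}n\approx\frac1N\sum_{i\le j}t_{ij}^2\,E_{ij}\bullet\mathcal GE_{ij}\approx\kappa\langle\!\langle t^2\rangle\!\rangle .$$
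Therefore
$$\bar a^2\bar\sigma^2+b^2\approx\kappa\big\langle(\bar az^2+2\mu)^2/s^2\big\rangle+\kappa\langle\!\langle t^2\rangle\!\rangle\,b^2 .$$
Since $\langle\!\langle t^2\rangle\!\rangle<1$, it follows that $\bar b^2\ge0$ and $b\approx\bar b$.

It remains to compute the moments of $T$. Given $(\mathcal C_0,\Theta)$, realize $\Omega$ as the projection of an independent GOE matrix $G$ onto $\Theta^\perp$, rescaled to norm $\sqrt n$. By Fact 1, $\|\Omega-G\|_F\le1$ is overwhelming. Put
$$T'=(2\bar a-1)ZS^{-1}+\frac{\bar b}{\sqrt\mu}\,\zeta\circ G .$$
By (15) and (16), $n^{-1/j}\|T-T'\|_{(j)}\approx0$ for $j=2,4$.

The quantity $n^{-1/j}\|T'\|_{(j)}$ is a $Cn^{-1/j}$-Lipschitz function of $G$. By Fact 1, it is $\approx(n^{-1}\mathbb E_G\mathrm{Tr}\,T'^j)^{1/j}$. Write
$$p_i=(2\bar a-1)\frac{z_i}{s_i},\qquad w_{ij}=\frac{\bar b^2\zeta_{ij}^2}{\mu},\qquad v_i=\frac1n\sum_jw_{ij}.$$
Wick's formula gives
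$$\frac1n\mathbb E_G\mathrm{Tr}\,T'^2=\frac1n\sum_i(p_i^2+v_i)+\mathcal O(1/n),$$
$$\frac1n\mathbb E_G\mathrm{Tr}\,T'^4=\frac1n\sum_i(p_i^4+4p_i^2v_i+2v_i^2)+\frac2{n^2}\sum_{i,j}p_iw_{ij}p_j+\mathcal O(1/n).$$
By (i) and $\sigma\approx\bar\sigma$, these are $\approx m_2$ and $\approx m_4$. This proves (b).

**Proof of (c).** Let $\mu\le1/4$. We may assume that $n$ is large. We work on an overwhelming event whose constants do not depend on $\mu$.

By (23), $\sigma\le4$ and $\|M\|_F\le7\sqrt n$. By (2), $\|M\|_F\ge|\mathrm{Tr}\,M|/\sqrt n\ge\frac34\sqrt n$. So (20) and (iii) give $\sigma\ge c$.

Since $\|\Psi-I\|_F\le\sqrt n$, statement (iii) and (24) give $M\bullet\mathcal G(\Psi-I)\ge\kappa n/8$. By (ii), we may suppose that $|M\bullet\mathcal G(t\circ\Omega)|\le\kappa n/6400$. Then (21) yields
$$|a|\sqrt n\le\frac{b\sqrt n}{1600}+C\|\Psi\|_F .$$
On the other hand, (17) and (19) yield
$$b\sqrt n\le\|\dot Z\|_F\le\|\dot S\|_F\le4|a|\sqrt n+0.995\,b\sqrt n+\|\Psi\|_F .$$
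Together these show that $\|\dot Z\|_F\le C\|\Psi\|_F$. By the first equality in (15),
$$\|T+ZS^{-1}\|_F\le C\sqrt\mu\,\|S^{-1}\|_F .$$

We also have $\|I-(ZS^{-1})^2\|_F=4\mu\|S^{-2}\|_F\le2\sqrt\mu\,\|S^{-1}\|_F$. Since $\|T\|_2\le180$ and $\sigma\ge c$, it follows that
$$\|I-T^2\|_F^2\le C\mu\|S^{-1}\|_F^2\le C\sum_i\frac\mu{\theta_i^2+\mu}.$$
This bound is overwhelming under $\mathbb P$ as well. By Theorem 1, $\Theta$ is exactly uniform under $\mathbb P$. The last part of Fact 2 therefore bounds the expectation of the sum by $Cn\sqrt\mu$.

Off the overwhelming event, Proposition 1(a) gives $\|I-T^2\|_F^2\le4n^2$, which contributes $\mathcal O(1)$ to the expectation. This proves (c). $\square$

## 5 Conclusion

We have studied monotone SDLCPs in which $(I,I)$ is feasible and a uniformly random orthogonal map acts on $X-Y$. Under Assumption 1, the direction of $X-Y$ is exactly that of a GOE matrix at each point of the central path with $\mu\ne1$, and at its limit. From the starting point $(\eta I,\eta I)$, the NT predictor-corrector algorithm needs $\mathcal O(n^{1/4}\ln(n\eta/\epsilon))$ iterations on average. Under Assumption 2, with $\eta$ fixed and $\ln(1/\epsilon)=o(n^{1/4})$, it needs $\Theta(n^{1/4})$ iterations with probability tending to one. The longest steplength then improves on the shortest by the asymptotic factor $\sqrt{\beta_2/(\beta_2-\beta_1)}$, which is $\sqrt3$ for the values $\beta_1=0.3$, $\beta_2=0.45$ used in [16].

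Lemma 1 uses the full orthogonal group. Whether the exponent $1/4$ persists when only coordinate exchanges are applied, as in the experiments of [16], remains open.

## References

[1] D. Achlioptas and A. Coja-Oghlan, *Algorithmic barriers from phase transitions*, Proceedings of the 49th IEEE Symposium on Foundations of Computer Science, 2008, pp. 793–802.

[2] M. Aizenman, R. Peled, J. Schenker, M. Shamis, and S. Sodin, *Matrix regularizing effects of Gaussian perturbations*, Communications in Contemporary Mathematics, 19 (2017), 1750028.

[3] D. Amelunxen and P. Bürgisser, *Intrinsic volumes of symmetric cones and applications in convex programming*, Mathematical Programming, 149 (2015), pp. 105–130.

[4] G. W. Anderson, A. Guionnet, and O. Zeitouni, *An Introduction to Random Matrices*, Cambridge University Press, 2010.

[5] K. M. Anstreicher, J. Ji, F. A. Potra, and Y. Ye, *Probabilistic analysis of an infeasible-interior-point algorithm for linear programming*, Mathematics of Operations Research, 24 (1999), pp. 176–192.

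[6] Y. V. Fyodorov and B. A. Khoruzhenko, *On absolute moments of characteristic polynomials of a certain class of complex random matrices*, Communications in Mathematical Physics, 273 (2007), pp. 561–599.

[7] P. Huhn and K. H. Borgwardt, *Interior-point methods: worst case and average case analysis of a phase-I algorithm and a termination procedure*, Journal of Complexity, 18 (2002), pp. 833–910.

[8] J. R. Ipsen and P. J. Forrester, *Kac-Rice fixed point analysis for single- and multi-layered complex systems*, arXiv:1807.05790, 2018.

[9] S. Kakihara, A. Ohara, and T. Tsuchiya, *Curvature integrals and iteration complexities in SDP and symmetric cone programs*, Computational Optimization and Applications, 57 (2014), pp. 623–665.

[10] M. Kojima, S. Shindoh, and S. Hara, *Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices*, SIAM Journal on Optimization, 7 (1997), pp. 86–125.

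[11] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Mathematical Journal, 29 (1962), pp. 341–346.

[12] S. Mizuno, M. J. Todd, and Y. Ye, *On adaptive-step primal-dual interior-point algorithms for linear programming*, Mathematics of Operations Research, 18 (1993), pp. 964–981.

[13] Y. Nesterov and M. J. Todd, *Primal-dual interior-point methods for self-scaled cones*, SIAM Journal on Optimization, 8 (1998), pp. 324–364.

[14] *Optimal rank and stability of random semidefinite programs*, preprint, arXiv:2612.48601.

[15] F. A. Potra and R. Sheng, *A superlinearly convergent primal-dual infeasible-interior-point algorithm for semidefinite programming*, SIAM Journal on Optimization, 8 (1998), pp. 1007–1028.

[16] C.-K. Sim, *Interior point method on semi-definite linear complementarity problems using the Nesterov-Todd (NT) search direction: polynomial complexity and local convergence*, Computational Optimization and Applications, 74 (2019), pp. 583–621.

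[17] G. Sonnevend, J. Stoer, and G. Zhao, *On the complexity of following the central path of linear programs by linear extrapolation II*, Mathematical Programming, 52 (1991), pp. 527–553.

[18] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
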